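# The Exact Worst Case of Inexact Policy Iteration with GMRES, Minimal Residual and Steepest Descent Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact policy iteration for finite Markov decision processes (MDPs) with discount factor $\gamma$, where each policy is evaluated iteratively until the infinity-norm of the residual has decreased by a factor $\alpha$. With value iteration as inner solver, the method converges for every $\alpha<1$. We show that the adaptive solvers proposed to replace value iteration behave differently. In exact arithmetic and without preconditioning, GMRES with any restart length, the minimal residual method and steepest descent all have the same worst case, over MDPs of all sizes, as a solver that returns arbitrary vectors satisfying the stopping condition. We compute this worst case exactly at every iteration. It tends to zero if and only if $\alpha<\alpha^\star=(1-\gamma)^2/(1+2\gamma-\gamma^2)$. For every $\alpha\in(\alpha^\star,1)$, the method can cycle with GMRES of any restart length. With full GMRES, the cycle can be attracting and all transition probabilities positive. If residuals are measured in the Euclidean norm instead, no $\alpha$ independent of the number of states guarantees convergence with full GMRES, whatever the discount factor. The proofs show that the output of these solvers can be prescribed by adding states to the MDP.

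## 1 Introduction

Policy iteration solves a discounted MDP by alternating a greedy step with the solution of a linear system. On large problems this system is solved only approximately. The classical choice is to apply a few steps of value iteration (VI). The resulting optimistic policy iteration converges from every starting point, however the numbers of inner steps are chosen [1, Chapter 2].

Gargiani, Sieber, Balta, Liao-McPherson and Lygeros [7], building on [6], study *inexact policy iteration* (iPI). As in inexact Newton methods [3, 10], a linear solver is run until the residual has decreased by a factor $\alpha$. They consider three adaptive solvers: steepest descent, the minimal residual method and GMRES. The last of these is the default in the solver madupite [8]. The global guarantees in [7] need a small discount factor, a monotonicity assumption on the iterates, or a restriction on the stage costs. An improved global analysis is left there as future work.

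One can bound the effect of an arbitrary error allowed by the stopping condition with the tools of approximate dynamic programming [2, 11]. This does not settle what happens with the solvers that are actually used. GMRES is deterministic and minimizes the residual, so it might, like VI, be much safer than an arbitrary solver. We prove that in the worst case it is not. Let

$$\alpha^\star=\frac{(1-\gamma)^2}{1+2\gamma-\gamma^2}.$$

Our contributions are the following. Unless stated otherwise, they concern the infinity-norm stopping condition of [7].

- **Prescribed iterates.** Any periodic sequence of vectors with unique greedy policies that strictly satisfies the stopping condition is, up to an arbitrarily small error, the restriction of an attracting cycle of iPI with full GMRES on a larger MDP (Theorem 7). Under spectral assumptions, restarted GMRES can be made to follow a periodic sequence exactly, and steepest descent to approximate a finite one (Theorem 4, Proposition 5).
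- **Exact worst case.** For all three adaptive solvers, we determine the supremum over all MDPs of the relative Bellman residual after $k$ outer iterations (Theorem 8). Its rate exceeds $\gamma$ for every $\alpha>0$.
- **Sharp threshold.** With full GMRES, iPI always converges if $\alpha<\alpha^\star$, and it fails on an open set of MDPs and starting points if $\alpha>\alpha^\star$. Restarted GMRES and the minimal residual method can cycle above the same threshold (Theorem 9).
- **Other stopping conditions.** For full GMRES with the condition of [8], the threshold is asymptotic to $(1-\gamma)^2/\sqrt2$ as $\gamma\to1$. With the usual Euclidean condition, it has order $n^{-1/2}$ on $n$-state MDPs for each fixed $\gamma$ (Theorem 10).

We assume exact arithmetic, no preconditioning and no cap on the number of inner iterations. The MDPs that we construct may be very large, and we give no explicit bound on their size.

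The closest earlier results concern a single linear system. Greenbaum, Pták and Strakoš [9] showed that GMRES can follow any nonincreasing curve of residual norms. Later work prescribes its harmonic Ritz values and treats restarts [4, 5, 13]. We borrow from this literature the idea of choosing the residuals first and the problem afterwards. Those constructions use general matrices and finitely many steps. Here the matrices must be stochastic, the greedy step must select them, and the behaviour must repeat forever. Our upper bound and the two auxiliary examples of Section 3 adapt the analysis of approximate policy iteration in [2, Section 6.2] and [11]. A different route to global convergence, through a line search, is taken in [14].

Section 2 describes the setting, and Section 3 treats arbitrary inner solvers. Section 4 shows how to prescribe the output of the adaptive solvers. Section 5 derives the convergence results. Section 6 gives a simple example with two inner iterations.

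### 1.1 Notation

We set $H=1/(1-\gamma)$. Vector inequalities are componentwise, and $\max x$ and $\min x$ are the extreme entries of $x$. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_s$ for the indicator of state $s$. The space of real polynomials in $z$ of degree at most $d$ is $\mathcal P_d$. A vector $r\in\mathbb R^n$ is *cyclic* for $A$ if $r,Ar,\dots,A^{n-1}r$ form a basis. If $A$ has distinct eigenvalues, its cyclic vectors form an open dense set.

## 2 Discounted Markov Decision Processes with Finite Spaces

An MDP has a set $\mathcal S$ of $n$ states, finitely many actions at each state, and a discount factor $\gamma\in(0,1)$. Equal numbers of actions can always be obtained by adding more expensive copies of existing ones. A policy $\pi$ has transition matrix $P^\pi$ and cost vector $g^\pi$. We call the MDP *positive* if all transition probabilities are positive. Positive MDPs are regular in the classification of [7].

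The operators $T_\pi V=g^\pi+\gamma P^\pi V$ and $TV=\min_\pi T_\pi V$ have fixed points $V^\pi$ and $V^*$. A policy is *greedy* at $V$ if $T_\pi V=TV$. The Bellman residual $r(V)=V-TV$ satisfies the standard bounds [1, Chapter 2]

$$H\min r(V)\le V-V^*\le H\max r(V).\tag{1}$$

### 2.1 Inexact Policy Iteration

Fix $\alpha\in(0,1)$. An outer iteration at $V$ selects a greedy policy $\pi$ and sets $A=\gamma P^\pi$ and $r=r(V)$. It then runs an inner solver on $(I-A)\theta=g^\pi$ from $\theta_0=V$. It returns the first $\theta_i$ whose residual $e=\theta_i-T_\pi\theta_i$ satisfies the stopping condition. We consider three conditions:

$$\|e\|_\infty\le\alpha\|r\|_\infty\quad\text{(S1)},\qquad \|e\|_2\le\alpha\|r\|_\infty\quad\text{(S2)},\qquad \|e\|_2\le\alpha\|r\|_2\quad\text{(S3)}.$$

Condition (S1) is analysed in [7], (S2) is implemented in [8], and (S3) is the usual one for Newton–GMRES.

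Replacing every $g^\pi$ by $g^\pi-(I-\gamma P^\pi)\Phi$ translates the iterates by $-\Phi$ and preserves the residuals. Each of our examples can therefore be made to start at $V_0=0$.

### 2.2 Inner Solvers

*Full GMRES* [12] selects at step $i$ a polynomial $p\in\mathcal P_i$ with $p(1)=1$ that minimizes $\|p(A)r\|_2$. With $q=(1-p)/(1-z)$, its iterate satisfies

$$\theta_i=V-q(A)r=V^\pi+p(A)(V-V^\pi),\qquad \theta_i-T_\pi\theta_i=p(A)r.\tag{2}$$

We write $G_i(V)=\theta_i$ and $E_i(V)=p(A)r$. GMRES($m$) restarts from the current iterate every $m$ steps. Thus GMRES($\infty$) is full GMRES, and GMRES(1) is the *minimal residual method*.

*Steepest descent* replaces an iterate $\theta$ with residual $e$ by $\theta-\eta(I-A)^\top e$, where

$$\eta=\frac{e^\top Be}{e^\top B^2e},\qquad B=(I-A)(I-A)^\top.\tag{3}$$

The new residual is $(I-\eta B)e$.

Full GMRES and steepest descent always meet the stopping condition in finitely many steps. For other solvers, our upper bounds refer to the outer iterations that are completed.

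A periodic orbit of a map is an *attracting cycle* if the map is smooth near the orbit and the product of its Jacobians along the orbit has spectral radius less than one. Such a cycle attracts all nearby points. By the implicit function theorem, it persists under small smooth changes of the map. All cycles of iPI in this paper have nonzero Bellman residuals.

## 3 General Inner Solvers

Define $Y_k$ and $R_k$ by $Y_0=2H$, $R_0=1$ and

$$Y_{k+1}=\gamma Y_k+2H\alpha R_k,\qquad R_{k+1}=\gamma Y_k+(1+\gamma)H\alpha R_k.\tag{4}$$

The matrix of this recursion is positive. Hence $R_k=\Theta(\varrho^k)$, where $\varrho$ is the positive root of

$$\varrho^2=\Big(\gamma+\alpha\frac{1+\gamma}{1-\gamma}\Big)\varrho+\alpha\gamma.\tag{5}$$

In particular $\varrho>\gamma$, and $\varrho<1$ if and only if $\alpha<\alpha^\star$.

### 3.1 Upper Bounds

**Proposition 1.** *Consider any MDP and the iterates $V_k$ of iPI with any inner solver.*

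1. *Under (S1), $\|r(V_k)\|_\infty\le R_k\|r(V_0)\|_\infty$.*
2. *Under (S2), $\|r(V_k)\|_\infty\le 2H(\gamma+\sqrt2H\alpha)^k\|r(V_0)\|_\infty$.*

*Proof.* Let $Y(V)=\max(V-V^*)-H\min r(V)$. By (1), $0\le Y(V)\le2H\|r(V)\|_\infty$. Consider one outer iteration from $V$ to $V^+$, and let $e=V^+-T_\pi V^+$. Since $V^\pi=TV-A(I-A)^{-1}r$,

$$V^\pi-V^*\le\gamma\max(V-V^*)-\gamma H\min r=\gamma Y(V).$$

Moreover, $V^+=V^\pi+(I-A)^{-1}e$ and $r(V^+)\ge e$. Together with (1), this gives

$$H\min e\le V^+-V^*\le\gamma Y(V)+H\max e.$$

As $TV^+-V^*\ge\gamma\min(V^+-V^*)$, we obtain

$$Y(V^+)\le\gamma Y(V)+H(\max e-\min e),\qquad e\le r(V^+)\le\gamma Y(V)+H(\max e-\gamma\min e).$$

Under (S1), the two parentheses are at most $2\alpha\|r\|_\infty$ and $(1+\gamma)\alpha\|r\|_\infty$. The first claim follows from (4) by induction. Under (S2), both are at most $\sqrt2\alpha\|r\|_\infty$. Each iteration then multiplies $\max\{Y(V),\|r(V)\|_\infty\}$ by at most $\gamma+\sqrt2H\alpha$. ∎

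### 3.2 Extremal Sequences

**Definition 1 (Target Sequence).** A *target sequence* of an MDP is a list of vectors $V_0,\dots,V_{L-1}$, indexed modulo $L$, such that each $V_k$ has a unique greedy policy $\pi_k$. We write

$$A_k=\gamma P^{\pi_k},\quad B_k=(I-A_k)(I-A_k)^\top,\quad r_k=r(V_k),\quad e_k=V_{k+1}-T_{\pi_k}V_{k+1}.$$

Step $k$ is *admissible* if $\|e_k\|_\infty<\alpha\|r_k\|_\infty$. The sequence is *simple* if, for every $k$, the matrix $A_k$ has distinct real eigenvalues and $r_k$ is cyclic for $A_k$.

The next two lemmas use the stay-or-move construction of Bertsekas and Tsitsiklis [2, Section 6.2].

**Lemma 2.** *For every $K\ge3$ and $\varepsilon>0$, some MDP has a simple target sequence $V_0,\dots,V_K$ whose steps $0,\dots,K-1$ are admissible and such that, for all $k\le K$, the vector $r_k$ is cyclic for $B_k$ and $\big|\|r_k\|_\infty-R_k\big|<\varepsilon$.*

*Proof.* Take states $0,\dots,K+1$, where $0$ is absorbing with zero cost. At $s\ge1$, one can move to $s-1$ at zero cost or stay at cost $c_s=\gamma(1-\gamma)Y_{s-1}$. Let $\epsilon_0=1$ and $\epsilon_k=\alpha R_{k-1}$, and set

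$$V_k(s)=\begin{cases}-H\epsilon_k,&s<k,\\-H\epsilon_k+\gamma^{s-k}Y_k,&s\ge k.\end{cases}$$

At $V_k$, moving is strictly better at every state $1\le s\le k$. At $s>k$, the comparison is between $c_s$ and $\gamma^{s-k}(1-\gamma)Y_k$. This is a tie for $s=k+1$, and it favours moving for $s>k+1$ because $Y_{j+1}>\gamma Y_j$. So the policy $\pi_k$ that chooses to stay only at $k+1$ is greedy.

By (4), $e_k$ equals $\epsilon_{k+1}$ at state $k+1$ and $-\epsilon_{k+1}$ elsewhere. Similarly, $r_k$ equals $R_k$ at state $k$ and $-\epsilon_k$ elsewhere. Thus $\|r_k\|_\infty=R_k$, and $\|e_k\|_\infty=\alpha R_k$ for $k<K$.

We now make four successively smaller changes.

1. Run the construction with a slightly smaller $\alpha$, which makes the steps admissible.
2. Lower the costs $c_s$, which makes the greedy policies unique.
3. Perturb the actions at each $s\ge1$ so that they go to both $s$ and $s-1$ with positive probability, with all self-loop probabilities different. Each $A_k$ is then triangular with distinct diagonal entries. Each $B_k$ is symmetric and tridiagonal with nonzero off-diagonal entries, so it also has distinct eigenvalues.
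4. Perturb each $V_k$ so that $r_k$ is cyclic for both matrices. ∎

**Lemma 3.** *If $\alpha>\alpha^\star$, some MDP has a simple target sequence with $L\ge4$ whose steps are all admissible. If $\alpha>(1-\gamma)^2/\sqrt{1+\gamma^2}$, some MDP has a target sequence with $L\ge4$ and $\|e_k\|_2<\alpha\|r_k\|_\infty$ for all $k$.*

*Proof.* Take the states $\mathbb Z/L\mathbb Z$ with $L$ large. At each $s$, one can move to $s-1$ at zero cost or stay at cost $c$. Let $(b,b')=(1,1)$ for the first claim and $(b,b')=(\gamma,0)$ for the second. Set $V_k(s)=v(s-k)$, where

$$v(0)=H(c+1),\qquad v(1)=\gamma v(0)-b,\qquad v(j)=\gamma v(j-1)-b'\quad(2\le j<L).$$

At $V_k$, staying is strictly better at state $k+j$ exactly when $c<\gamma D_j$, where $D_j=v(j-1)-v(j)$. We have $D_0<0$, $D_1=c+1+b$, and $D_j\le\gamma D_{j-1}$ for $j\ge2$.

Choose $c$ slightly below $\gamma H(1+b)$, so that $\gamma^2D_1<c<\gamma D_1$. The unique greedy policy at $V_k$ then stays only at $k+1$. Hence $e_k$ is a cyclic shift of $(1,-b,-b',\dots,-b')$. As $L\to\infty$ and $c\uparrow\gamma H(1+b)$,

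$$r_k(k)=v(0)-\gamma v(L-1)\longrightarrow H^2(1+\gamma b)+\gamma Hb'.$$

In the first case this limit is $1/\alpha^\star$, and $\|e_k\|_\infty=1$. In the second it is $H^2(1+\gamma^2)$, and $\|e_k\|_2=\sqrt{1+\gamma^2}$.

To make the sequence simple, give the move actions small distinct self-loop probabilities. Each $A_k$ is then triangular in a suitable order of the states, with distinct diagonal entries. Finally, perturb the $V_k$. ∎

## 4 Prescribing the Output of the Inner Solver

So far the target sequences are unrelated to any algorithm. We now make the adaptive solvers produce them. Call a state an *observer* if no other state can move to it. Making copies of an observer does not affect the equations at the other states, but it increases the weight of that observer in the Euclidean norm. Many observers with tiny residuals can therefore determine the solver's polynomial while remaining invisible to (S1).

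### 4.1 Restarted GMRES and the Minimal Residual Method

**Theorem 4 (exact periodic realization).** *Consider an MDP with a simple target sequence, where $L\ge4$, and let $\varepsilon>0$. One can add states, with no transitions to or from $\mathcal S$, and extend the $V_k$ to them, so that the following holds for some $d$, every $k$ and every $m\in\{1,2,\dots,\infty\}$.*

1. *The greedy policy at $V_k$ is unique, and $d$ steps of GMRES($m$) lead from $V_k$ exactly to $V_{k+1}$. Each step has a unique minimizing polynomial.*
2. *The residuals after steps $1,\dots,d-1$ have infinity-norm greater than $1/\varepsilon$.*
3. *On the added states, the residuals after steps $0,\dots,d$ are smaller than $\varepsilon$ in absolute value.*

*Proof.* **Step 1: the polynomials.** Fix $d>L(n+1)$. For $0\le k<L$, let $\chi_k$ be monic of degree $d-1$ with simple roots. These roots are the eigenvalues of $A_k$ together with $d-1-n$ *private* points of $(0,\gamma)$, which are roots of no other $\chi_j$.

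Since $r_k$ is cyclic and $1$ is not an eigenvalue of $A_k$, some $p_k^0\in\mathcal P_n$ satisfies $p_k^0(A_k)r_k=e_k$ and $p_k^0(1)=1$. Both identities also hold for

$$p_k=p_k^0+(-1)^kM(z-1)\chi_k.$$

For large $M$, this polynomial has $d$ real roots $\zeta_{k,1},\dots,\zeta_{k,d}$, which converge to those of $(z-1)\chi_k$. Order them so that the first tends to $1$ and the last to an eigenvalue of $A_k$. Set

$$\omega_{k,i}=\frac1{1-\zeta_{k,i}},\qquad p_{k,i}=\prod_{j\le i}\big(1-\omega_{k,j}(1-z)\big),\qquad q_k=\frac{1-p_k}{1-z}=\sum_{i=1}^d\omega_{k,i}\,p_{k,i-1}.$$

Then $p_{k,0}=1$, $p_{k,d}=p_k$ and $\omega_{k,1}\sim(-1)^kM\chi_k(1)$, with $\chi_k(1)>0$. For $1\le i<d$, the value of $|p_{k,i}|$ at the eigenvalue left for last tends to infinity. Since $r_k$ is cyclic, so does $\|p_{k,i}(A_k)r_k\|_\infty$.

Let $\Pi_k=p_0\cdots p_{k-1}$. The limit of $\Pi_L/M^L$ changes sign at every private point, so $\Pi_L=1$ has a solution near each of them. Fix $M$ large. We obtain a set $Z\subset(0,\gamma)$ on which $\Pi_L=1$, with

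$$|Z|=L(d-1-n)>(L-1)d.$$

**Step 2: periodic signals.** Add an absorbing state with zero cost and zero value. For each $\mu\in Z$, add two zero-cost states $\mu^+$ and $\mu^-$. Each stays with probability $\mu/\gamma$ and is absorbed otherwise. For small $\sigma>0$, set

$$V_k(\mu^\pm)=\pm\frac{\sigma\,\Pi_k(\mu)}{1-\mu}.$$

The residuals at these states are $\pm\sigma\Pi_k(\mu)\ne0$. The update (2) with polynomial $p_k$ takes these values from index $k$ to index $k+1$. They are $L$-periodic because $\Pi_L(\mu)=1$.

**Step 3: observers.** Let $\ell_0,\dots,\ell_{L-1}$ be linear functionals on $\mathcal P_d$ such that

$$\ell_{k+1}(1)>\ell_k(p_k)\quad\text{for all }k,\qquad \sum_k\ell_k(q_k)=0.\tag{6}$$

We construct an observer $o$ with $L$ actions such that action $k$ is strictly greedy at $V_k$ and $(p(A_k)r_k)(o)=\ell_k(p)$ for all $p\in\mathcal P_d$. Here $A_k$ and $r_k$ refer to the enlarged MDP.

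Action $k$ moves to $\mu^\pm$ with probability $b_k(\mu^\pm)\ge0$ and to the absorbing state otherwise. For the moment, ignore the requirement that the $b_k(\mu^\pm)$ sum to at most one. For $p=p(0)+zf$,

$$(p(A_k)r_k)(o)=p(0)\,r_k(o)+F_k(f),\qquad F_k(f)=\gamma\sigma\sum_{\mu\in Z}\big(b_k(\mu^+)-b_k(\mu^-)\big)\Pi_k(\mu)f(\mu).$$

Since $|Z|>(L-1)d$, we may prescribe $F_k$ arbitrarily on $\mathcal P_{(L-1)d}$. We require $F_k(f)=\ell_k(zf)$ on $\mathcal P_{d-1}$.

Choose values with $V_{k+1}(o)=V_k(o)-\ell_k(q_k)$. They are periodic by (6). Let $Q_k(V)$ be the cost of action $k$ plus the discounted expected value of $V$ at the next state. Choose this cost so that $Q_k(V_k)=V_k(o)-\ell_k(1)$. Then

$$Q_k(V_{k+j})=Q_k(V_k)-F_k\Big(\frac{1-p_k\cdots p_{k+j-1}}{1-z}\Big),\qquad 1\le j<L.$$

For $j=1$, using $p_k=1-q_k+zq_k$ and (6),

$$Q_k(V_{k+1})=V_{k+1}(o)-\ell_k(p_k)>Q_{k+1}(V_{k+1}).$$

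For $j\ge2$, the arguments of $F_k$ have distinct degrees $jd-1\ge d$, so their images are still free. Choose them so negative that $Q_k(V_{k+j})>Q_{k+j}(V_{k+j})$. Action $k$ is now strictly greedy at $V_k$, and $r_k(o)=\ell_k(1)$, as required.

Finally, multiply the numbers $b_k(\mu^\pm)$, the costs and the values at $o$ by $W^{-1/2}$, and take $W$ copies of $o$. For large $W$, the probabilities are valid and the residuals are small. The copies together contribute exactly $\ell_k(p)^2$ to $\|p(A_k)r_k\|_2^2$.

**Step 4: the inner product.** For each $k$, consider the basis

$$p_{k,0}-p_{k,1},\ \dots,\ p_{k,d-1}-p_{k,d},\ p_{k,d}\tag{7}$$

of $\mathcal P_d$, and let $\lambda_k$ be its first coordinate functional. Then $\lambda_k(1)=1$, $\lambda_k(p_k)=0$ and $\lambda_k(q_k)=\omega_{k,1}$.

Fix $k$ and any functional $\ell$ with $\ell(1)>0$. Put $\ell_k=\ell$ and $\ell_j=s_j\lambda_j$ for $j\ne k$. Since $L\ge4$, the numbers $\omega_{j,1}$ with $j\ne k$ take both signs. The equation in (6) can therefore be solved with all $s_j$ positive and arbitrarily large, and the inequalities in (6) then hold too. Step 3 thus lets us add $\ell^2$ to the squared residual norm at index $k$. At the other indices it adds only terms that are diagonal in (7).

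Let $\Gamma_k(p)$ be the contribution to $\|p(A_k)r_k\|_2^2$ of $\mathcal S$ and the states of Step 2. Choose a quadratic form $\Lambda_k$, diagonal in (7), such that $\Lambda_k-\Gamma_k$ is positive definite. Take an orthonormal basis for $\Lambda_k-\Gamma_k$ in which the constant polynomial $1$ has positive coordinates. This writes $\Lambda_k-\Gamma_k$ as a sum of squares $\ell^2$ with $\ell(1)>0$. Add observers for all these squares and all $k$.

Now $\|p(A_k)r_k\|_2^2$ is positive definite and diagonal in (7). The first $i$ elements of (7) span the polynomials of $\mathcal P_i$ that vanish at $1$, and $p_{k,i}$ is the sum of the remaining elements. Hence $p_{k,i}$ is the unique polynomial of full GMRES at step $i$. After a restart at step $i_0$, the minimization is restricted to multiples of $p_{k,i_0}$. These include $p_{k,i}$ for $i\ge i_0$, so restarts change nothing. The three claims follow from Steps 1–3. ∎

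### 4.2 Steepest Descent

**Proposition 5.** *Consider an MDP with a target sequence whose steps $k=0,\dots,K-1$ are admissible and have $r_k$ cyclic for $B_k$. Let $\varepsilon>0$. One can add states and extend $V_0$ so that the first $K$ iterates of iPI with steepest descent and (S1) are within $\varepsilon$ of $V_1,\dots,V_K$ on $\mathcal S$. The residuals on the added states are smaller than $\varepsilon$ in absolute value, the greedy policies are unique, and no stopping test holds with equality.*

*Proof.* Let $\chi_k$ be the characteristic polynomial of $B_k$. Its roots are positive and simple. Choose $p_k^0\in\mathcal P_n$ with $p_k^0(0)=1$ and $p_k^0(B_k)r_k=e_k$.

For large $M$, the polynomial $p_k^0-Mz\chi_k(z)/\chi_k(0)$ has $n+1$ positive roots. One is asymptotic to $1/M$, and the others tend to the eigenvalues of $B_k$. Use their reciprocals as step sizes, starting with the smallest root. As in Theorem 4, the intermediate residuals are arbitrarily large and the last one is $e_k$.

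Concatenate these roots for $k=0,\dots,K-1$ into a list $\zeta_1,\dots,\zeta_D$. By continuity, it suffices to produce step sizes close enough to $1/\zeta_i$ while keeping the residuals on the added states small. We may therefore perturb the $\zeta_i$ so that they are distinct.

Every $\zeta>0$ is an eigenvalue of $(I-\gamma P)(I-\gamma P)^\top$ for some stochastic $P$. To see this, take $P=(1-x)I+x\mathbf 1\mathbf 1_s^\top$ on $N+1$ states. At $x=0$, all singular values of $I-\gamma P$ equal $1-\gamma$. At $x=1$, the largest is at least $\gamma\sqrt N$ and the smallest is at most $1/(\gamma H\sqrt N)$. The intermediate value theorem applies for large $N$.

For each $i$, add a block of disjoint copies of such a chain for $\zeta_i$. Choose its initial residual to be an eigenvector for $\zeta_i$ with squared norm $W_i=t^{2^{D-i}}$, and put $W_{D+1}=1$. Use enough copies that the entries of this residual tend to zero as $t\to\infty$. The added states have one action, so their residuals carry over between outer iterations.

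We claim that, before step $i$, the squared residual norm is $\Theta(W_j)$ on each block $j\ge i$ and $O(1)$ on all other states together. This holds for $i=1$. If it holds for $i$, then (3) gives

$$\eta_i=1/\zeta_i+O(W_{i+1}/W_i).$$

Block $i$ is left with squared norm $O(W_{i+1}^2/W_i)=O(1)$. Each later block $j$ is multiplied by a factor tending to $1-\zeta_j/\zeta_i\ne0$, and the rest stays bounded. This proves the claim, and shows that $\eta_i\to1/\zeta_i$ as $t\to\infty$. ∎

### 4.3 Full GMRES

The cycles of Theorem 4 need not be stable. For full GMRES we give a second construction, in which the solver itself corrects deviations from the cycle. It needs no spectral assumption.

For a probability vector $w$, let $G_i^w$ and $E_i^w$ be the maps obtained when GMRES minimizes $\|x\|_w^2=\sum_sw(s)x(s)^2$.

**Lemma 6.** *Let the support $O$ of $w$ consist of observers, and let $U_0,\dots,U_{L-1}$ be an attracting cycle of $G_d^w$. Suppose that at each $U_k$ the greedy policy, with discounted matrix $A_k$, and the minimizing polynomial $p_k$ are unique, and that $p_k(A_k(o,o))=0$ for all $o\in O$.*

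*For every large $n'$, replacing each $o\in O$ by $n'w(o)+O(1)$ copies and perturbing the transitions gives a positive MDP with $n'$ states on which $G_d$ has an attracting cycle $V'_k$. The maps $E_0,\dots,E_d$ are smooth near this cycle. At every state and its copies, $V_k'$ and $E_i(V_k')$ differ from $U_k$ and $E_i^w(U_k)$ by $O(1/n')$.*

*Proof.* Uniqueness means that the least-squares problem of degree $d$ has a positive definite Hessian. The same then holds in lower degrees. All minimizers therefore depend smoothly on the iterate, the weights and the MDP data.

Make $n_o=n'w(o)+O(1)$ copies of each $o$, so that there are $n'$ states in total. On vectors that are constant across copies, ordinary GMRES coincides with weighted GMRES for the weights $n_o/n'$ on $O$ and $1/n'$ elsewhere. These weights are within $O(1/n')$ of $w$. By the implicit function theorem, the cycle moves by $O(1/n')$ and remains attracting within this subspace.

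A complementary subspace is spanned by the vectors $\xi=\mathbf 1_{o'}-\mathbf 1_{o''}$, where $o'$ and $o''$ are copies of one state $o$. Exchanging the copies is a symmetry, so the GMRES polynomial has zero derivative in the direction $\xi$. Also, $\xi$ is an eigenvector with eigenvalue $A_k(o,o)$. By (2), the Jacobian multiplies $\xi$ by $p_k(A_k(o,o))+O(1/n')=O(1/n')$. The cycle is therefore attracting in the whole space.

Finally, mix every transition with a sufficiently small amount of the uniform distribution. The cycle persists. ∎

**Theorem 7 (attracting realization).** *Consider any MDP, any target sequence with $L\ge3$, and $\varepsilon\in(0,1)$. There are an integer $d$ and a constant $c>0$ with the following property. For every large $n'$, there is a positive MDP with the same discount factor and $n'$ states, including $\mathcal S$, on which $G_d$ has an attracting cycle $V_0',\dots,V'_{L-1}$. The maps $E_0,\dots,E_d$ are smooth near the cycle and, with $r_k$ and $e_k$ extended by zero:*

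- *(a) $|V_k'-V_k|<\varepsilon$ on $\mathcal S$;*
- *(b) $\|E_i(V_k')-r_k\|_\infty<\varepsilon$ for $0\le i<d$, and $\|E_d(V_k')-e_k\|_2<\varepsilon$;*
- *(c) $\|E_0(V_k')\|_2\ge c\sqrt{n'}$, and $\|E_i(V_k')\|_2>(1-\varepsilon)\|E_0(V_k')\|_2$ for $0\le i<d$.*

*Proof.* We first write all the errors as $A_ky$ for a single vector $y$. Observers will force the GMRES residual to be a multiple of $A_ky$, which reduces the dynamics to one dimension. A further group of states will stabilize that multiple at $1$. Throughout the proof, $A_k$ and $g_k$ belong to the policy of the new MDP that takes action $k$ at every state with more than one action.

**Step 1: a common vector.** Let $C_0$ consist of $\mathcal S$ and new states $c_0,\dots,c_{L-1},a_+,a_-$, and put $u=(\mathbf 1_{a_+}+\mathbf 1_{a_-})/2$. Extend $V_k$ to a vector $U_k$ that equals $-\sigma<0$ at $c_k$ and zero at the other new states. Extend $P^{\pi_k}$ to a matrix $\bar P_k$ by rows $u^\top$, and extend $g^{\pi_k}$ to $g_k$ by zeros. Give every state $L$ actions, where action $k$ has costs $g_k$ and transitions

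$$P_k=(1-2\tau)\bar P_k+\tau\mathbf 1(\mathbf 1_{c_k}+u)^\top.$$

For small $\tau$, action $k$ is strictly greedy at $U_k$ in every state. Indeed, it beats an action $j$ with $\pi_j(s)\ne\pi_k(s)$ by continuity, and in every other case it wins by $\gamma\tau\sigma$. For small $\sigma$ and $\tau$, the residual at $U_k$ is arbitrarily close to $r_k$, and

$$\tilde e_k=U_{k+1}-g_k-\gamma P_kU_{k+1}$$

is arbitrarily close to $e_k$.

Let $y=M(\mathbf 1_{a_+}-\mathbf 1_{a_-})$, so that $P_ky=0$. Add $\tilde e_k(\mathbf 1_{a_+}-\mathbf 1_{a_-})^\top/(2\gamma M)$ to $P_k$. For large $M$ the matrix stays stochastic, and no product $P_kU_j$ changes. With $A_k=\gamma P_k$, we now have

$$(I-A_k)U_{k+1}-g_k=A_ky.\tag{8}$$

For $\eta\in\mathbb R$, define

$$U_{k+1}(\eta)=(I-A_k)^{-1}(g_k+\eta A_ky),\qquad \rho_k(\eta)=(I-A_k)U_k(\eta)-g_k.\tag{9}$$

Thus $U_k(1)=U_k$.

**Step 2: general position.** Keep $y$ fixed, perturb the $P_k$ and $U_k$ slightly, and redefine $g_k$ by (8). The properties of Step 1 are preserved. We claim that we can arrange for $A_k$ to be invertible and $\rho_k(1)$ to be cyclic for $A_k$, and that, with

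$$v_k(\eta)=A_k^{-1}\rho_k(\eta),\qquad v_k=v_k(1),\qquad v'=\frac{dv_0}{d\eta}=A_0^{-1}(I-A_0)(I-A_{-1})^{-1}A_{-1}y,$$

we can also arrange that

$$\text{the triples }(y,v_j,v_k),\ j\ne k,\text{ and }(y,v_0,v')\text{ are linearly independent.}\tag{10}$$

First choose the $P_k$ invertible with distinct eigenvalues, and such that the vectors $(I-A_k)^{-1}A_ky$ for $k=-1,0$ are independent. Each requirement asks that a rational function of the entries not vanish. None of these functions vanishes identically on stochastic matrices. For the eigenvalue requirements, use a cyclic permutation matrix. For the last, use $P_{-1}=I$ and $P_0=\mathbf 1\mathbf 1_{a_+}^\top$. In particular, $v'$ is not a multiple of $y$.

Next, note that $\rho_k(1)=(I-A_k)(U_k-U_{k+1})+A_ky$. Since $L\ge3$, any two of the differences $U_k-U_{k+1}$ can be varied independently. A generic choice of the $U_k$ gives cyclicity and (10).

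**Step 3: stabilizing the multiple.** We enlarge $C_0$ to a set $C$ of $d$ states and extend $y$, keeping definition (9). The goal is that $\rho_k(1)$ remains cyclic and that the polynomials $f_{k,\eta}\in\mathcal P_{d-1}$, defined for $\eta$ near $1$ by $f_{k,\eta}(A_k)\rho_k(\eta)=y$, satisfy

$$f_{k,1}(1)=1\quad\text{and}\quad\deg f_{k,1}=d-1\quad\text{for all }k,\qquad \partial_\eta f_{0,\eta}(1)\big|_{\eta=1}=0.\tag{11}$$

Let $b$ range over the positive probability vectors on $C_0$ that are orthogonal to $y$, and let $\nu>0$. Consider the $N=2L+1$ functions

$$\frac1{b^\top v_k},\qquad \frac\nu{b^\top v_k}\quad(0\le k<L),\qquad \frac{b^\top v'}{(b^\top v_0)^2}.\tag{12}$$

They are linearly independent. Indeed, by homogeneity a linear relation would extend to a rational identity on $y^\perp\times\mathbb R$. By (10), only the last function has a double pole, and the poles for different $k$ lie on different hyperplanes. We can therefore choose $N$ points $(b_i,\nu_i)$, with distinct $\nu_i$, at which the matrix of values of (12) is defined and invertible.

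For small $\delta>0$, put $\mu_i=\delta\nu_i$. Add zero-cost states $t_1,\dots,t_N$, each with one action. State $t_i$ stays with probability $\mu_i/\gamma$ and otherwise moves according to $b_i$. Set $y(t_i)=x_i$, where $x\in\mathbb R^N$ is to be determined. Then $(A_ky)(t_i)=\mu_ix_i$ and $\rho_k(\eta)(t_i)=\eta\mu_ix_i$.

For the rest of this step, $A_k$, $\rho_k$ and $y$ denote the restrictions to $C_0$. Let $\chi_k$ be the characteristic polynomial of $A_k$. Let $f^0_{k,\eta}$ be the solution of $f(A_k)\rho_k(\eta)=y$ of degree less than $|C_0|$. The equations on $C_0$ say that $f_{k,\eta}=f^0_{k,\eta}+\chi_kh$ for some $h\in\mathcal P_{N-1}$. By the block triangular structure, the equation at $t_i$ is $h(\mu_i)=h_{k,i}$, where

$$h_{k,i}=\frac1{\chi_k(\mu_i)}\left[\frac{x_i-(\gamma-\mu_i)\,b_i^\top(A_k-\mu_iI)^{-1}y}{\eta\mu_ix_i-(\gamma-\mu_i)\,b_i^\top(A_k-\mu_iI)^{-1}\rho_k(\eta)}-f^0_{k,\eta}(\mu_i)\right].$$

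For bounded $x$, small $\delta$ and $\eta$ near $1$, the denominators are nonzero. The square linear system for $f_{k,\eta}$ then has a unique solution, which proves cyclicity on $C$. The function $h_{k,i}$ is smooth in $(\delta,x,\eta)$, including at $\delta=0$. There it is affine in $x_i$, with slope $-1/\big(\gamma\chi_k(0)\,b_i^\top v_k(\eta)\big)$.

Let $\kappa_i=\prod_{j\ne i}(\nu_i-\nu_j)^{-1}$ and $D_k=\chi_k(1)\prod_j(1-\mu_j)$. Define

$$\Psi_k=\sum_i\frac{\kappa_ih_{k,i}}{1-\mu_i}+\delta^{N-1}\frac{f^0_{k,\eta}(1)-1}{D_k},\qquad \Xi_k=\sum_i\frac{\kappa_i\nu_ih_{k,i}}{1-\mu_i}.$$

Lagrange interpolation gives $\Psi_k=\delta^{N-1}(f_{k,\eta}(1)-1)/D_k$. At $\eta=1$, consider the $N$ equations

$$\Psi_k=0,\qquad \Xi_k=1\quad(0\le k<L),\qquad \partial_\eta\Psi_0=0.$$

For $\delta=0$ they are affine in $x$. Their matrix is the matrix of values of (12), up to nonzero row and column factors. By the implicit function theorem, they have a bounded solution $x(\delta)$ for small $\delta$.

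This gives the first and third conditions of (11). The coefficient of $z^{N-1}$ in $h$ is $\delta^{1-N}$ times

$$\sum_i\kappa_ih_{k,i}=\Psi_k-\delta\,\Xi_k+O(\delta^{N-1})=-\delta+O(\delta^{N-1})\ne0,$$

which gives the second. Fix $\delta$ small enough that the residuals $\mu_ix_i$ are negligible.

**Step 4: observers.** Since $y$ has entries of both signs, the hyperplane $y^\perp\subset\mathbb R^C$ has a basis $\beta_1,\dots,\beta_{d-1}$ of probability vectors. Add zero-cost observers $o_0,\dots,o_{d-1}$. For $j\ge1$, the single action at $o_j$ moves according to $\beta_j$. At $o_0$, action $k$ moves to $c_k$.

Extend $y$ by zero and keep definition (9). All the new transition vectors are orthogonal to $y$, so $A_ky$ vanishes on the observers. Action $k$ is strictly greedy at $o_0$ for $U_k$. The residual at $U_k$ vanishes at $o_j$ for $j\ge1$. At $o_0$ it equals $\gamma(U_k(c_{k-1})-U_k(c_k))$, which is positive and close to $\gamma\sigma$. Let $w$ be proportional to $1$ at $o_0$, to $W$ at the other observers, and to zero on $C$.

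Let $V$ be close to $U_k$, with residual $r$. For $p=p(0)+zf\in\mathcal P_d$, let $\xi$ be the restriction of $f(A_k)r$ to $C$. By cyclicity, $(p(0),\xi)$ are coordinates on $\mathcal P_d$. The entries of $p(A_k)r$ at the observers are

$$p(0)\,r(o_0)+\gamma\,\xi(c_k),\qquad p(0)\,r(o_j)+\gamma\,\beta_j^\top\xi\quad(1\le j<d).$$

These $d$ functionals are independent at $V=U_k$, hence also nearby. They all vanish at $(0,y)$. Let $f_V\in\mathcal P_{d-1}$ be the polynomial that gives $\xi=y$. By (11), $f_V(1)$ is close to $1$. Weighted GMRES therefore has the unique polynomial $zf_V/f_V(1)$ at step $d$, and

$$E_d^w(V)=\frac{A_ky}{f_V(1)},\qquad G_d^w(V)=U_{k+1}\big(1/f_V(1)\big).$$

In particular, $G_d^w(U_k)=U_{k+1}$. A neighbourhood of $U_{-1}$ is mapped into the line $\{U_0(\eta)\}$. By the last condition of (11), the derivative of $G_d^w$ at $U_0$ along this line is zero. The product of these two consecutive Jacobians vanishes, so the cycle is attracting.

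It remains to examine the steps $i<d$ at $V=U_k$, where $f\in\mathcal P_{d-2}$. On this space the form $\sum_{j\ge1}(\beta_j^\top\xi)^2$ is positive definite, since it vanishes only on multiples of $f_{k,1}$, which has degree $d-1$. Comparing the minimizer with $p=1$ gives $f=O(W^{-1/2})$. As $p(0)=1-f(1)$, the polynomial $p$ tends to $1$ when $W\to\infty$.

For large $W$, the vector $E_i^w(U_k)$ is thus arbitrarily close to $E_0^w(U_k)$. Only $o_0$ contributes to $\|E_0^w(U_k)\|_w$, so we also have

$$\|E_i^w(U_k)\|_w>(1-\varepsilon)\|E_0^w(U_k)\|_w>0.$$

Fix such a $W$ and apply Lemma 6. Its last hypothesis holds because the observers have no self-loops and the polynomial at step $d$ vanishes at $0$. The final residual is $O(1/n')$ on each copy of an observer, so the copies contribute $O(1/\sqrt{n'})$ to its Euclidean norm. This proves (a) and (b). Since $\|E_i(V'_k)\|_2^2/n'\to\|E_i^w(U_k)\|_w^2$, property (c) follows. ∎

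## 5 Worst-Case and Global Convergence

We now combine the sequences of Section 3 with the constructions of Section 4.

**Theorem 8 (exact worst case).** *Fix $\gamma,\alpha\in(0,1)$ and use (S1). Let the inner solver be steepest descent or GMRES($m$) with $m\in\{1,2,\dots,\infty\}$. For every $k$,*

$$\sup\frac{\|r(V_k)\|_\infty}{\|r(V_0)\|_\infty}=R_k,$$

*where $R_k$ is given by (4). The supremum is over all finite MDPs with discount factor $\gamma$ and all $V_0\ne V^*$ for which $k$ outer iterations are completed. It is the same over positive MDPs.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, take the sequence of Lemma 2 with $K\ge\max\{k,3\}$.

For GMRES($m$), apply Theorem 4 with $\varepsilon$ small. In each of the first $K$ outer iterations, (S1) fails strictly at steps $0,\dots,d-1$ and holds strictly at step $d$. Hence iPI follows the target sequence. For steepest descent, apply Proposition 5. In both cases the ratio comes arbitrarily close to $R_k$.

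The greedy policies are unique, the inner steps are nondegenerate and the stopping tests are strict. These finitely many iterations therefore depend continuously on the MDP, which can be perturbed to a positive one. ∎

By (5), the worst-case rate per outer iteration is worse than the rate $\gamma$ of a single VI step, for every $\alpha>0$. When $\alpha>\alpha^\star$, the residual can grow exponentially for any prescribed number of iterations.

**Theorem 9 (global convergence).** *Fix $\gamma,\alpha\in(0,1)$ and use (S1).*

1. *If $\alpha<\alpha^\star$, then iPI with full GMRES or steepest descent converges to $V^*$ on every finite MDP and from every starting point. The same holds for any other solver whenever its inner loops terminate.*
2. *If $\alpha>\alpha^\star$, there is an MDP on which iPI with GMRES($m$) has one and the same cycle for all $m\in\{1,2,\dots,\infty\}$.*
3. *If $\alpha>\alpha^\star$, there is a positive MDP on which iPI with full GMRES has an attracting cycle. The method therefore fails to converge on a nonempty open set of MDPs and starting points.*

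*Proof.* The first claim follows from Proposition 1, (5) and (1).

For the others, take the first sequence of Lemma 3, whose steps are all admissible. Theorem 4 with small $\varepsilon$ gives the second claim. For the third, apply Theorem 7 with $\varepsilon$ so small that, for all $k$,

$$\|e_k\|_\infty+\varepsilon<\alpha(\|r_k\|_\infty-\varepsilon),\qquad \alpha(\|r_k\|_\infty+\varepsilon)<\|r_k\|_\infty-\varepsilon.$$

By (b), the inner loop stops at step $d$, and all its tests are strict. An outer iteration therefore equals $G_d$ near the cycle, also for nearby MDPs. ∎

A proposition in [7, Section 4.1] asserts global convergence when $\gamma<\sqrt2-1$ and $\alpha<(1-2\gamma-\gamma^2)/(1+\gamma)$. Part of this range lies above $\alpha^\star$, for instance $\gamma=0.1$ and $\alpha=0.7$, so it cannot hold as stated. Its proof applies the stopping condition to $\Delta V+(I-A)r$, where $\Delta V=V_{k+1}-V_k$, whereas the condition bounds $r+(I-A)\Delta V$.

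**Theorem 10 (other stopping conditions).** *Fix $\gamma\in(0,1)$ and use full GMRES.*

1. *Under (S2), iPI always converges if $\alpha<(1-\gamma)^2/\sqrt2$. It has an attracting cycle on some positive MDP if $(1-\gamma)^2/\sqrt{1+\gamma^2}<\alpha<1$.*
2. *Under (S3), iPI always converges on $n$-state MDPs if $\alpha<(1-\gamma)^2/\sqrt{2n}$. For each $\bar\alpha\in(0,1)$, there is a constant $C=C(\gamma,\bar\alpha)$ such that, for every large $n$, some positive $n$-state MDP has an attracting cycle for all $\alpha\in[C/\sqrt n,\bar\alpha]$.*

*Proof.* The convergence claims follow from the second part of Proposition 1, since (S3) implies (S2) with $\alpha\sqrt n$ in place of $\alpha$.

For the cycle under (S2), apply Theorem 7 to the second sequence of Lemma 3. Property (b) shows, as in Theorem 9, that the inner loop stops at step $d$.

For (S3), apply Theorem 7 to any target sequence with $L\ge3$, taking $\varepsilon=1-\bar\alpha$. By (c), the test fails strictly before step $d$. By (b) and (c), it holds strictly at step $d$ when $\alpha\ge C/\sqrt n$, where $C=(\max_k\|e_k\|_2+1)/c$. ∎

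The last argument needs no admissibility. Under (S3), with any fixed tolerance, the iterates on $\mathcal S$ can approximate an arbitrary target sequence. Under (S2), the default value $\alpha=10^{-4}$ of [8] is above the threshold already at $\gamma=0.99$. This statement concerns full GMRES without the iteration cap used in that software.

## 6 An Example with Two Inner Iterations

The constructions above use many inner iterations. For larger $\alpha$, two suffice, so neither a restart length $m\ge2$ nor an iteration cap of at least two prevents the cycle.

**Proposition 11.** *Let $0.9\le\gamma<1$ and $2(1-\gamma)<\alpha\le1/3$. There is a positive MDP on which iPI with GMRES($m$), $m\ge2$, has an attracting cycle of period two under both (S1) and (S2). Every inner loop on the cycle stops after two steps.*

*Proof.* Put $x=1-\gamma$, and let $\mu\in(0,0.03)$ solve $\mu(\gamma-\mu)=2x^2$. Take an absorbing zero-cost state $0$ and states $s_1,s_2,o_1,o_2$ with the following actions.

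- At $s_i$, *stay* is a self-loop with cost $x$. *Leave* has zero cost, remains at $s_i$ with probability $\mu/\gamma$, and otherwise goes to $0$.
- At $o_i$, *stay* is a self-loop and *follow* moves to $s_i$. Both have zero cost.

Let $w(o_1)=w(o_2)=1/2$. In the order $(0,s_1,s_2,o_1,o_2)$, let $U_0=(0,1,-2x,\gamma,0)$. Let $U_1$ be obtained by exchanging the indices $1$ and $2$. At $U_0$, the unique greedy policy $\pi$ leaves at $s_1$, stays at $s_2$ and $o_1$, and follows at $o_2$. Its cost and the residual are

$$V^\pi=(0,0,1,0,\gamma),\qquad r=\big(0,\ 1-\mu,\ -x(1+2x),\ \gamma x,\ 2\gamma x\big).$$

The entries of $p(A)r$ at the observers are $p(\gamma)r(o_1)$ and $p(0)r(o_2)+(p(\gamma)-p(0))r(s_2)$. Near $U_0$, they both vanish exactly when $p(0)=p(\gamma)=0$. The second weighted GMRES polynomial is therefore $p=z(z-\gamma)/x$, and $p(\mu)=-2x$. By (2), $G_2^w(U_0)=U_1$, and by symmetry $G_2^w(U_1)=U_0$.

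The Jacobian $p(A)$ at $U_0$ has nonzero entries only in row $s_1$ and columns $0$ and $s_1$. Its product with the Jacobian at $U_1$ is zero, so the cycle is attracting.

The first polynomial is $1-\omega(1-z)$, with

$$\omega=\frac{6+5x}{9+12x+5x^2}<\frac23.$$

After one step, the residual at $s_1$ thus exceeds $\|r\|_\infty/3$. After two steps, the residual is $-2x\|r\|_\infty$ at $s_1$ and zero elsewhere. Lemma 6 completes the proof. ∎

For the value $\alpha=0.1$ used in the benchmarks of [7], this applies to every $\gamma>0.95$.

## 7 Conclusions

Over MDPs of all sizes, and under the infinity-norm stopping condition, GMRES, the minimal residual method and steepest descent give exactly the residual guarantee that the condition alone implies. Regularity of the MDP does not improve it. For full GMRES, the threshold $\alpha^\star\sim(1-\gamma)^2/2$ separates global convergence from attracting cycles. With a Euclidean stopping condition, a safe tolerance must also decrease with the number of states.

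Several questions remain open. We have not treated convergence on a fixed MDP at $\alpha=\alpha^\star$, and we have not constructed cycles for steepest descent. For restarted GMRES, our cycles near $\alpha^\star$ are not shown to be attracting. It would also be useful to know the smallest number of states on which a cycle can occur, and how preconditioning affects the threshold.
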